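# Classifying the KV Cache Compressibility of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressing the key–value (KV) cache trades output quality for memory. Gelberg et al. showed that the function a transformer computes does not determine this tradeoff: almost every function has one implementation that compresses to a single slot and another that cannot lose any slot. We determine all the tradeoffs that can occur. The optimal error, as a function of prefix length and budget, obeys three elementary conditions. Conversely, for **every** sequence-to-vector function, **every** error function obeying them is attained exactly by a transformer with two single-head blocks and width eight. The classification covers caches with and without attention biases simultaneously, whereas one biased slot compresses the earlier incompressible example without loss. The transformers we construct differ only in their final affine map, so all their hidden activations agree. We also obtain polynomial-size models for functions with small circuits, classify the lossless cache sizes of individual prefixes, and show that one extra block makes any transformer resist a compressor that knows the continuation.

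## 1 Introduction

An autoregressive transformer keeps a key and a value for each past token in each head. Optimization-based compressors replace these by a few synthetic slots. Cartridges [3] trains the slots by gradient descent. Attention Matching [2] fits them head by head and gives each one an additive attention bias.

Most theory for this problem concerns a single attention head [4–8]. Gelberg, Eitan, Bronstein, Gal and Maron [1] study the whole model. Their Theorem 3.1 says that any function with a nontrivial dependence on the suffix can be approximated by two transformers of the same architecture. The first compresses to one slot, and the second incurs a large error as soon as a slot is removed.

Two questions remain. First, the theorem describes two extremes, while experiments measure a whole curve of quality against budget. Second, its lower bound does not survive attention biases. The incompressible model of [1] attends uniformly, so one slot with the mean value and bias $\log n$ replaces $n$ prefix tokens exactly.

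**This work.** We find all possible quality–budget curves, with and without biases. The answer does not depend on the function being computed. The main construction uses one block to read how many slots the cache claims to have, and a second block to verify the claim by counting sign changes of an exponential sum.

**Contributions.**

1. We give necessary and sufficient conditions for a tradeoff to be realized by an implementation of a given function (Theorem 3.1). The theorem of [1] corresponds to two special cases.
2. We realize all these tradeoffs at polynomial size when the function has a polynomial-size circuit (Theorem 3.3).
3. We characterize how the lossless cache size can vary from prefix to prefix, for output dimension at least two (Theorem 3.4).
4. We add one block to an arbitrary transformer, without changing its outputs, so that a compressor that knows the continuation needs the largest possible number of slots (Theorem 4.1).

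## 2 Error Surfaces: Problem Formulation

Fix an alphabet $A=\{0,\dots,m-1\}$ and a context length $N$, with $m,N\ge2$. A *sequence* is a nonempty word of length at most $N$. A *prefix* is a sequence of length $n<N$. Its *suffixes* are the nonempty words of length at most $N-n$, and their number is
$$S_n=m+m^2+\dots+m^{N-n}.$$
We put $S_N=0$ and $[j]=\{1,\dots,j\}$. Output norms are Euclidean.

We use the architecture of [1], with causal attention and ReLU activations. An embedding $\mathrm{emb}(x,i)$ of letter $x$ at position $i$ is followed by blocks
$$X\mapsto \mathrm{FFN}\big(X+[\mathrm{head}_1(X),\dots,\mathrm{head}_H(X)]W_O\big).$$
Each FFN has one hidden layer, and the factor $1/\sqrt{d_k}$ is absorbed into the queries. The output $M(w)$ is the final representation of the last token. The *width* is the dimension of the representations entering the blocks.

**Definition 2.1.** A *biased cache with $r$ slots* assigns to each head $r$ triples $(\tilde k_i,\tilde v_i,\beta_i)$ with arbitrary real entries. A query $q$ gives slot $i$ the score $\langle q,\tilde k_i\rangle+\beta_i$. The cache is *plain* if all $\beta_i$ vanish. When a cache $c$ replaces a prefix of length $n$, we write $M_c(b)$ for the output on the suffix $b$, placed at positions $n+1,\dots,n+|b|$.

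**Definition 2.2.** The *error* of $c$ for the prefix $a$ is $\max_b\|M(ab)-M_c(b)\|$. For $1\le r\le|a|$, let $e_M(a,r)$ be its infimum over plain caches with $r$ slots, and let $e_M^\beta(a,r)$ be its infimum over biased ones. The *error surfaces* of $M$ are
$$E_M(n,r)=\max_{|a|=n}e_M(a,r),\qquad E^\beta_M(n,r)=\max_{|a|=n}e^\beta_M(a,r).$$

The cache may depend on $a$ in any way, so our lower bounds cover the layerwise policies of [1]. The optimal caches for the models in Theorem 3.1(2) are themselves produced by layerwise policies. Hence those models are $(N,\varepsilon,r)$-compressible in the sense of [1] exactly when $E_M(n,r(n))<\varepsilon$ for all $n<N$.

## 3 Motivation and Theoretical Results

> *Which error surfaces occur among the transformers that compute a given function?*

Call a pair $(E,E^\beta)$ of nonnegative real functions on $\{(n,r):1\le r\le n<N\}$ *admissible* if the following hold wherever the terms are defined.

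- **(A1)** $E^\beta\le E$ and $E(n,n)=0$.
- **(A2)** $E(n+1,r+1)\le E(n,r)$, and likewise for $E^\beta$.
- **(A3)** $E^\beta(n,r)$ is nonincreasing in $r$ and vanishes for $r\ge S_n$.

All proofs are in Appendix A.

**Theorem 3.1.**

1. *The error surfaces of every transformer form an admissible pair.*
2. *Let $f$ be any function from sequences to $\mathbb R^{d_{\rm out}}$, and let $(E,E^\beta)$ be any admissible pair. There is a transformer $M$ with two single-head blocks and width $8$ such that*
$$M=f,\qquad E_M=E,\qquad E_M^\beta=E^\beta .$$
*Apart from its final affine map, $M$ depends only on $m$ and $N$. If $\Delta$ is the diameter of the range of $f$, then every prefix $a$ of length $n$ satisfies*
$$e_M(a,r)\ge E(n,r)-\Delta,\qquad e^\beta_M(a,r)\ge E^\beta(n,r)-\Delta. \tag{1}$$

**Corollary 3.2.** *Let $C>0$, and let $r^*$ be an integer budget with $1\le r^*(n)\le n$ and $r^*(n+1)\le r^*(n)+1$. Every $f$ has an exact implementation in which, for every $n<N$ and every prefix of length $n$:*

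- *some plain cache with $r^*(n)$ slots has error zero;*
- *every plain cache with fewer slots has error at least $C$;*
- *every biased cache with fewer than $\min\{r^*(n),S_n\}$ slots has error at least $C$.*

The choices $r^*\equiv1$ and $r^*(n)=n$ give the two halves of [1, Theorem 3.1]. They now hold exactly, for all prefixes at once, and with no hypothesis on $f$. Remark A.8 covers the unmasked convention of that paper. The lower bound also holds against biases. Since $S_n\ge n$ whenever $N-n\ge\log_m n$, the cap $S_n$ matters only at the last $\log_mN$ positions, and by (A3) it cannot be removed.

Gradual tradeoffs occur too. If $\psi$ is nonincreasing on $(0,1]$ with $\psi(1)=0$, then $E=\psi(r/n)$ and $E^\beta=\psi(r/n)\mathbf 1[r<S_n]$ are admissible. So every such curve of error against keep ratio is realized by every function. For plain caches even monotonicity in the budget can fail: take $E=\mathbf 1[n-r\text{ is odd}]$ and $E^\beta=0$.

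For fixed $f$, all these models have the same queries, keys, values, hidden units and outputs on every sequence. Consequently, the activations and outputs of uncompressed forward passes do not determine compressibility.

The width-eight model has exponentially large FFNs. This can be avoided when $f$ is efficiently computable.

**Theorem 3.3.** *Suppose $f$ takes values in $[0,1)^{d_{\rm out}}$ and a Boolean circuit of size $s$, outputs included, computes their finite binary expansions from the padded sequence. For every admissible pair, some transformer with $\mathrm{poly}(s,m,N)$ parameters satisfies $M=f$, $E_M=E$, $E^\beta_M=E^\beta$ and (1). The surfaces are attained by caches whose keys, values and weights $\exp(\beta_i)$ are rationals of $O(\log(mN))$ bits.*

The function does impose one constraint on individual prefixes. Write $a\sim_f a'$ if $|a|=|a'|$ and $f(ab)=f(a'b)$ for all suffixes $b$. This is a finite-horizon form of the Myhill–Nerode equivalence. Let $\kappa_M(a)$ be the least $r$ with $e_M(a,r)=0$, and define $\kappa^\beta_M$ likewise.

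**Theorem 3.4.** *Let $d_{\rm out}\ge2$. Two integer functions $\kappa,\kappa^\beta$ on prefixes equal $\kappa_M,\kappa_M^\beta$ for some transformer $M$ computing $f$ if and only if:*

1. *$1\le\kappa^\beta(a)\le\kappa(a)\le|a|$ and $\kappa^\beta(a)\le S_{|a|}$;*
2. *each increases by at most one when a letter is appended;*
3. *each is constant on the classes of $\sim_f$.*

*Again only the final affine map of the width-eight model needs to be chosen.*

**Motivating example: a head that counts slots.** Give slot $t$ the key $(2t,-t^2)$ and a value of sign $(-1)^t$. A large multiple of the query $(q,1)$ retrieves slot $q$, so the outputs alternate in sign as $q$ varies. With $r$ arbitrary slots in their place, the softmax numerator has the form $\sum_{i\le r}c_i\exp(\gamma_iq)$. It changes sign at most $r-1$ times, whatever the keys, values and biases. Reproducing the alternation over $n$ queries therefore takes $n$ slots. Lemma A.3 makes this precise and accounts for the suffix's own slots.

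*Proof sketch of Theorem 3.1(2).* The first block averages an encoding of the sequence. From the average it decodes the sequence, the missing attention mass $g$, and a number $h$ of slots that the compressor declares it has removed. The second block checks the declaration with the counting head. The output is $f$ plus an offset determined by $g$, $h$ and the position, and a failed check adds a large penalty.

There are two difficulties. A cache might make different declarations on different suffixes, which Lemma A.7 excludes. Also, each token asks only one query and does not know where the prefix ended. Lemma A.4 distributes the queries so that every prefix is tested as fully as its number of suffixes allows.

## 4 Making a Given Transformer Incompressible

The counting head can be attached to an existing model. The resulting lower bound holds on every continuation, even if the cache is fitted to that continuation, as in the suffix-perplexity experiments of [1].

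**Theorem 4.1.** *Let $M$ be any transformer and $C>0$. By adding six coordinates, twelve hidden units per FFN and one final single-head block, one obtains a transformer $M'$ that computes the same function and has the following property.*

*Let $|a|=n$, $|b|=N-n$ and $K=\min\{n,N-n\}$. Let $c$ be any biased cache with $r$ slots in the new head and arbitrary contents elsewhere. Then*
$$\|M'_c(b_1\cdots b_k)-M(ab_1\cdots b_k)\|\ge C$$
*for at least $(K-r)/2$ values of $k\in[N-n]$. The new parameters have magnitude $O(N^2+C+\max_w\|M(w)\|)$.*

*The threshold $K$ is optimal. For every transformer and every such $a$ and $b$, biased caches with $K$ slots make all these errors arbitrarily small.*

For example, when $n=N/2$, halving the cache corrupts at least a quarter of the remaining outputs.

## 5 Related Work

**Compressibility of implementations.** The closest work is [1], and we borrow three ideas from it. Uniform attention reveals the number of plain slots. A compressor can pass information through an unused value coordinate. An FFN can penalize inputs that never arise without compression. That paper also proposes Chebyshev systems [12] as a tool for future work, and our zero count for exponential sums follows this suggestion.

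**Bounds for one head.** Haris and Onak [5] and Chen et al. [7] bound the memory of streaming attention. Liberty, Andoni and Kleiner [6] study attention coresets. Haverbeck et al. [4] determine minimax compression rates up to constants and construct hard caches at each error scale. Usami et al. [8] prove exact slot lower bounds for fusing heads, allowing arbitrary keys, values and weights. These results concern attention outputs. They do not prescribe a model's function together with its error at all lengths and budgets. Kanwat [9] shows how biases can be approximately folded into keys. Theorem 3.1 describes how far apart the plain and biased optima can be in general.

**Constructions.** Retrieval by parabolic scores comes from Barceló et al. [10]; see [11] for softmax versions. Encoding a sequence in the digits of a sum is in the spirit of Deep Sets [14]. Lemma A.2 combines Carathéodory's theorem with the fitting of attention mass and values in [2]. Egashira et al. [13] build models that misbehave only after their weights are quantized, an empirical analogue of Theorem 4.1.

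## 6 Conclusion

Conditions (A1)–(A3) are the only restrictions on a transformer's error surfaces, and fixing its function adds none. One fixed set of hidden activations is compatible with all of them. A general guarantee of compressibility must therefore use more than the outputs and activations of uncompressed runs.

## References

[1] Y. Gelberg, Y. Eitan, M. Bronstein, Y. Gal, H. Maron. Training transformers for KV cache compressibility. arXiv:2605.05971, 2026.

[2] A. Zweiger, X. Fu, H. Guo, Y. Kim. Fast KV compaction via attention matching. arXiv:2602.16284, 2026.

[3] S. Eyuboglu et al. Cartridges: Lightweight and general-purpose long context representations via self-study. 2025.

[4] L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, M. Pavone. The risk of KV cache compression. arXiv:2607.01520, 2026.

[5] T. Haris, K. Onak. Compression barriers for autoregressive transformers. arXiv:2502.15955, 2025.

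[6] E. Liberty, A. Andoni, E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

[7] J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

[8] H. Usami, K. Hara, A. Tsuboi, N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

[9] U. Kanwat. Folding attention biases into keys makes compacted KV caches run on standard kernels. arXiv:2610.36520, 2026.

[10] P. Barceló, A. Kozachinskiy, A. W. Lin, V. Podolskii. Logical languages accepted by transformer encoders with hard attention. ICLR, 2024.

[11] A. Yang, L. Strobl, D. Chiang, D. Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.

[12] S. Karlin, W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[13] K. Egashira, M. Vero, R. Staab, J. He, M. Vechev. Exploiting LLM quantization. NeurIPS, 2024.

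[14] M. Zaheer et al. Deep sets. NeurIPS, 2017.

## A Theory

### A.1 Constraints on every transformer

**Lemma A.1.** *For every letter $x$, $e_M(ax,r+1)\le e_M(a,r)$, and likewise for $e^\beta_M$. Also, $e_M^\beta(a,r)$ is nonincreasing in $r$.*

*Proof.* Run $x$ on a cache $c$ for $a$ and append the resulting key and value in each head. By causality the new cache $c'$ satisfies $M_{c'}(b)=M_c(xb)$. For the last claim, replacing a slot by two copies with bias lowered by $\log2$ changes no output. ∎

**Lemma A.2.** *Let $\mathcal B$ be a nonempty set of suffixes of $a$, closed under taking nonempty initial segments. If $r\ge|\mathcal B|$, then biased caches with $r$ slots make $\max_{b\in\mathcal B}\|M(ab)-M_c(b)\|$ arbitrarily small.*

*Proof.* Fix a head, with prefix keys $k_i$ and values $v_i$. Let $q_b$ be its query at the last token of the uncompressed run on $ab$. Put $\psi_i=(\exp\langle q_b,k_i\rangle)_{b\in\mathcal B}$.

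By Carathéodory's theorem for cones, $\sum_i\psi_i=\sum_{j\in J}\omega_j\psi_j$ with $\omega_j\ge0$ and $(\psi_j)_{j\in J}$ linearly independent. Enlarge $J$, using zero coefficients, until these vectors form a basis of the span of all the $\psi_i$. Then $|J|\le|\mathcal B|$. Write $\psi_i=\sum_{j\in J}\gamma_{ij}\psi_j$ and put $s_j=\sum_i\gamma_{ij}v_i$.

For $\eta>0$, use the slots $\big(k_j,\ s_j/(\omega_j+\eta),\ \log(\omega_j+\eta)\big)$ for $j\in J$. At a query $q$ they contribute
$$\sum_j s_j\exp\langle q,k_j\rangle\qquad\text{and}\qquad\sum_j(\omega_j+\eta)\exp\langle q,k_j\rangle$$
to the softmax numerator and denominator. Do this in every head.

These expressions define a forward pass that is continuous in $\eta\ge0$. At $\eta=0$ they equal the true prefix contributions at every $q_b$. By induction on the blocks, the pass at $\eta=0$ is therefore the uncompressed one on all of $\mathcal B$. Let $\eta\to0$, and split slots as in Lemma A.1 to obtain exactly $r$. ∎

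*Proof of Theorem 3.1(1).* Plain caches are biased caches, and the original cache has error zero. This gives (A1). The two lemmas give (A2) and (A3). ∎

### A.2 Motivating example: a head that counts slots

Put $\lambda=\log(8N^2)$. For $t,q\in[N]$, *standard slot $t$* has key $(2t,-t^2)$, bias zero and value
$$v_t=(-1)^t(N+1-t),$$
and *query $q$* is the vector $\lambda(q,1)$. The resulting score is $\lambda(q^2-(t-q)^2)$.

**Lemma A.3.**

1. *If $q\le t$, the output $o$ of query $q$ on standard slots $1,\dots,t$ satisfies $|o-v_q|\le1/4$.*
2. *Fix $1\le\rho<N$ and $r$ arbitrary biased slots. Say that $q\in[\rho]$ passes if, for some $t$ with $\rho<t\le N$, the output $o$ of query $q$ on these slots together with standard slots $\rho+1,\dots,t$ satisfies $|o-v_q|<1/2$. In every interval $I\subseteq[\rho]$, at least $(|I|-r)/2$ queries fail to pass.*

*Proof.* (1) Every slot other than $q$ has attention weight at most $\exp(-\lambda)$, and any two values differ by at most $2N$. The error is at most $2N^2\exp(-\lambda)=1/4$.

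(2) Define on the real line
$$F(q)=\sum_{i=1}^r(\tilde v_i-v_{\rho+1})\exp\big(\lambda q\tilde k_{i1}+\lambda\tilde k_{i2}+\beta_i\big).$$
Suppose $q$ passes, with softmax denominator $Z$. Then
$$o-v_{\rho+1}=F(q)/Z+R,$$
where $R$ is the contribution of standard slots $\rho+2,\dots,t$. Since $q\le\rho$, each of these scores at least $\lambda$ below slot $\rho+1$. Hence $|R|\le1/4$, as in (1). Moreover,
$$(-1)^q(v_q-v_{\rho+1})\ge(N+1-q)-(N-\rho)\ge1.$$
It follows that $(-1)^qF(q)/Z>1-\frac12-\frac14>0$.

Suppose $j$ queries in $I$ fail. If $j=|I|$ we are done. Otherwise $F\not\equiv0$. Deleting one term of a sign sequence removes at most two sign changes, so $F$ has at least $|I|-1-2j$ real zeros. A nonzero sum of at most $r$ real exponentials has at most $r-1$ real zeros: divide by one exponential, differentiate, and use Rolle's theorem and induction. Thus $|I|-2j\le r$. ∎

The next lemma chooses the query asked by each sequence.

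**Lemma A.4.** *For $0\le h\le N-2$ there is a labelling $\pi_h$ of sequences by positive integers with the following property. For every prefix $a$ of length $n>h$, the labels $\pi_h(ab)$, over all suffixes $b$, include an interval $I\subseteq[n-h]$ of size $\min\{n-h,S_n\}$.*

*Proof.* Let $n_0$ be the least $n\ge h$ with $S_n\le n-h$. Then $h<n_0\le N$. Put $T=n_0-h$ and $S=S_{n_0}$. By minimality,
$$S\le T\le S_{n_0-1}=m(S+1).$$
For $x\in A$ let $\tau_x=\min\{x(S+1),\,T-S\}$. A sequence of length $n_0$ ending in $x$, together with its extensions, forms a tree with $S+1$ nodes. Label this tree in postorder by $\tau_x+1,\dots,\tau_x+S+1$. Give shorter sequences the label $1$.

If $n\ge n_0$, the proper extensions of $a$ receive $S_n$ consecutive labels. All are at most $\tau_x+S\le T\le n-h$, as required.

If $n<n_0$, extend $a$ to length $n_0-1$. The $m$ trees below this sequence use the intervals $[\tau_x+1,\tau_x+S+1]$. We have $\tau_0=0$, $\tau_{x+1}\le\tau_x+S+1$ and $\tau_{m-1}+S+1\ge T$. So these intervals cover $[T]\supseteq[n-h]$. ∎

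### A.3 One transformer body for all functions

Synthetic caches can produce unbounded activations, so we need to control an FFN on its whole domain.

**Lemma A.5.** *Let $P\subset\mathbb R^d$ be finite and nonempty, let $G_0:P\to\mathbb R^{d'}$, and let $\delta>0$. There is an FFN with outputs $G(z)\in\mathrm{conv}\,G_0(P)$ and $p(z)\ge0$ such that:*

- *on $P$, $G=G_0$ and $p=0$;*
- *if $p(z)<1$, then some $z'\in P$ satisfies $\|z-z'\|_\infty<\delta$ and $G(z)=G_0(z')$.*

*Proof.* Let $P_i$ be the projection of $P$ on coordinate $i$, and let $\Gamma=\prod_iP_i$. Choose a linear form $\ell$ that is injective on $\Gamma$ and satisfies $|\ell(z)|\le\|z\|_\infty$. Choose $0<\eta<\delta$ so that the points of $\ell(\Gamma)$ are more than $2\eta$ apart. Put
$$p(z)=\eta^{-1}\Big(\sum_i\mathrm{dist}(z_i,P_i)+\mathrm{dist}(\ell(z),\ell(P))\Big).$$
Let $G(z)=G_0(z')$ whenever $z'\in P$ and $|\ell(z)-\ell(z')|\le\eta$. Interpolate linearly in $\ell(z)$ between these ranges, and extend by constants beyond them. Both $p$ and $G$ are finite sums of continuous piecewise linear functions of linear forms, so one ReLU layer computes them.

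If $p(z)<1$, there are $z'\in\Gamma$ and $z''\in P$ with $\|z-z'\|_\infty<\eta$ and $|\ell(z)-\ell(z'')|<\eta$. Then $|\ell(z')-\ell(z'')|<2\eta$, so $z'=z''$. ∎

**States.** A *state* is a triple $\sigma=(w,g,h)$, where $w$ is a sequence and $g,h$ are integers between $0$ and $\max\{|w|-2,0\}$. Put
$$\nu(x,i)=(\mathbf 1[i=1],\ x,\ xm^{i-1},\ 0),$$
$$\zeta(w,h)=\sum_i\nu(w_i,i)+(0,0,0,h),\qquad y(\sigma)=\frac{\zeta(w,h)}{|w|-g}.$$
The entries of $\zeta$ are integers in $[0,B]$, where $B=m^N$. Distinct states with sequences of the same length satisfy
$$\|y(\sigma)-y(\sigma')\|_\infty\ge N^{-2}. \tag{2}$$
Indeed, if $g\ne g'$ the first coordinates differ by this much. Otherwise the numerators are distinct integer vectors, by uniqueness of base-$m$ expansions.

Set $\delta=1/(5N^3B)$, and number the states by a bijection $\iota$ onto $[L]$.

**Block 1.** Let
$$\mathrm{emb}(x,i)=(i,\ x,\ \mathbf 1[i=1],\ xm^{i-1},\ 0,0,0,0).$$
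The head has zero queries and keys, has values $\nu(x,i)$, and writes into the last four coordinates. Apply Lemma A.5 to the distinct points
$$z(\sigma)=\mathrm{emb}(w_{|w|},|w|)+(0,0,0,0,y(\sigma)),$$
with
$$G_0(z(\sigma))=(\iota(\sigma),\,t,\,t^2,\,q,\,1,\,v_t,\,-v_q),\qquad t=|w|-h,\quad q=\min\{\pi_h(w),t\}.$$
The block outputs $(G,p)\in\mathbb R^8$. When $p<1$, we say that the token *decodes to* the state supplied by the lemma.

**Block 2.** The head uses the linear projections that turn $G_0(z(\sigma))$ into standard slot $t$ and query $q$. Its output is added to the seventh coordinate. Call the result $\chi$, so that $\chi=o-v_q$ at a decoded token. Define the *alarm*
$$\alpha=p+\mathrm{ReLU}(4\chi-1)+\mathrm{ReLU}(-4\chi-1).$$
It vanishes if $p=0$ and $|\chi|\le1/4$. If $\alpha<1$, then $p<1$ and $|\chi|<1/2$.

The hidden units of the last FFN are the three nonnegative terms of $\alpha$ and the units $\mathrm{ReLU}(G_1-j)$ for $j\in[L]$. Everything so far depends only on $m$ and $N$.

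**The final affine map.** Choose a unit vector $u$ and an *offset* $D\ge0$ on states with $D(w,0,0)=0$. Let $\phi$ be the piecewise linear function, constant on each side of $[1,L]$, that interpolates
$$\phi(\iota(\sigma))=f(w)+D(\sigma)u.$$
Fix $\Lambda\ge\Delta+1+\max D$. The model outputs
$$\phi(G_1)+\Lambda\alpha u, \tag{3}$$
which is affine in the hidden units.

Without compression, the last token of $w$ decodes to $(w,0,0)$ with $p=0$. Lemma A.3(1) gives $\alpha=0$. Hence $M=f$.

**Lemma A.6.** *Let $|a|=n$, $1\le r\le n$, $h=n-r$ and $g\in\{0,h\}$. There is a cache $c$ with $r$ slots, plain if $g=h$, such that for every suffix $b$,*
$$M_c(b)=f(ab)+D(ab,g,h)u.$$

*Proof.* In block 1, use $r-1$ zero slots and one slot with zero key, bias $\log(h-g+1)$ and value $\zeta(a,h)/(h-g+1)$. The total weight is $n-g$ and the weighted sum of values is $\zeta(a,h)$. So the last token of each suffix $b$ decodes to $(ab,g,h)$ with $p=0$.

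In block 2, keep the first $r$ original slots, which are standard slots $1,\dots,r$. The suffix supplies standard slots $r+1,\dots,r+|b|$. Lemma A.3(1) gives $\alpha=0$. ∎

This is a layerwise policy, since $\zeta(a,h)$ is the sum of the original values in block 1 plus $(0,0,0,h)$.

Call a cache *quiet* at prefix length $n$ if $\alpha<1$ at the last token of every suffix. Since $\phi$ takes values in the convex hull of the points $f(w)+D(\sigma)u$, we always have $\langle u,\phi-f(ab)\rangle\ge-\Delta$. By (3),
$$\text{a cache that is not quiet has error at least }1+\max D. \tag{4}$$

**Lemma A.7.** *Let $c$ be a biased cache with $r\le n$ slots that is quiet at prefix length $n$. There are a prefix $a'$ of length $n$ and integers $0\le g,h<n$ such that:*

1. *for every suffix $b$, $M_c(b)=f(a'b)+D_bu$ with $D_b\ge D(a'b,g,h)$;*
2. *if $c$ is plain, then $r=n-g$;*
3. *$r\ge\min\{n-h,S_n\}$.*

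*Proof.* In block 1 put $\omega=\sum_i\exp(\beta_i)$ and $\theta=1/(\omega+1)$. For a suffix $b$ of length $k$, let $\nu_b=\sum_j\nu(b_j,n+j)$. The head output at its last token is
$$y_b=\frac{\sum_i\exp(\beta_i)\tilde v_i+\nu_b}{\omega+k}.$$
Write $y_0,y_1$ for the outputs on the one-letter suffixes $0$ and $1$. Since $\nu(0,n+1)=0$,
$$y_b=\Phi_b(y_0,\theta),\qquad\text{where}\quad\Phi_b(y,\theta)=\frac{y+\theta\nu_b}{1+(k-1)\theta}.$$
Quietness implies that this token decodes to a state $\sigma_b$ with $\|y_b-y(\sigma_b)\|_\infty<\delta$. The sequence in $\sigma_b$ has length $n+k$ and last letter $b_k$, because the first two embedding coordinates are integers that the cache cannot alter.

*Step 1: the total weight.* Write $\sigma_0=(a'0,g,h)$ and $\sigma_1=(a''1,g',h')$. We have
$$y_1-y_0=\theta\,(0,1,m^n,0).$$
Since $2\delta<N^{-2}$, the first coordinate forces $g=g'$. Put $\mu=n+1-g$ and $\xi=\zeta(a''1,h')-\zeta(a'0,h)\in\mathbb Z^4$. The second and third coordinates give
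$$|\xi_2-\mu\theta|<2\mu\delta,\qquad|\xi_3-\mu\theta m^n|<2\mu\delta.$$
Thus $|\xi_3-m^n\xi_2|<2N\delta(m^n+1)<1$, so $\xi_3=m^n\xi_2$. The last letters of the two sequences are $1$ and $0$, so $0<\xi_3<2m^n$. Hence $\xi_2=1$ and
$$|\theta-1/\mu|<2\delta. \tag{5}$$
For a plain cache, $\theta=1/(r+1)$ with $r+1\le N$. Then (5) forces $r+1=\mu$, which proves claim 2.

*Step 2: all suffixes see the same declaration.* Direct substitution gives $\Phi_b(y(\sigma_0),1/\mu)=y(a'b,g,h)$. For $\theta\ge0$, the map $\Phi_b$ is $1$-Lipschitz in $y$. At $y=y(\sigma_0)$,
$$\|\partial_\theta\Phi_b\|_\infty=\frac{\|\nu_b-(k-1)y\|_\infty}{(1+(k-1)\theta)^2}\le NB.$$
Together with (5), this yields
$$\|y(\sigma_b)-y(a'b,g,h)\|_\infty\le2\delta+2NB\delta<N^{-2}.$$
By (2), $\sigma_b=(a'b,g,h)$ for every $b$. Claim 1 follows from (3).

*Step 3: checking the declaration.* Put $\rho=n-h$. Apply Step 2 to every initial segment of $b$. By causality, the tokens of $b$ supply exactly the standard slots $\rho+1,\dots,\rho+k$ in block 2.

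Lemma A.4 gives an interval $I\subseteq[\rho]$ of size $\min\{\rho,S_n\}$ in which every $q$ equals $\pi_h(a'b)$ for some $b$. The last token of that suffix asks query $q$, and quietness gives $|o-v_q|<1/2$. So every query in $I$ passes. Lemma A.3(2) gives $r\ge|I|$. ∎

### A.4 Proofs of the classification theorems

*Proof of Theorem 3.1(2).* Set $D=0$ for sequences of length one. For $|w|=j+1\ge2$, set
$$D(w,g,h)=\max\{E(j,j-g),\ E^\beta(j,j-h)\}.$$
By (A1), $D(w,0,0)=0$ and $\max D=\max E$.

For the upper bounds, use Lemma A.6 on a suffix of length $k$. With $g=h$ the error is $E(n+k-1,r+k-1)$. With $g=0$ it is $E^\beta(n+k-1,r+k-1)$. By (A2), these are at most $E(n,r)$ and $E^\beta(n,r)$ respectively.

For the lower bounds, (4) lets us assume that the cache is quiet. Apply Lemma A.7 and use the suffix $0$. The error for $a$ is at least
$$\langle u,f(a'0)-f(a0)\rangle+D(a'0,g,h). \tag{6}$$

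- For a plain cache, $n-g=r$, so the second term is at least $E(n,r)$.
- For a biased cache with $r<S_n$, we have $n-h\le r$. The second term is at least $E^\beta(n,n-h)\ge E^\beta(n,r)$, by (A3).
- For a biased cache with $r\ge S_n$, the second term is at least $0=E^\beta(n,r)$.

The first term of (6) is always at least $-\Delta$, which proves (1). It is nonnegative when $a$ minimizes $\langle u,f(a0)\rangle$ among prefixes of length $n$. Hence $E_M=E$ and $E_M^\beta=E^\beta$. ∎

*Proof of Corollary 3.2.* Take
$$E=(C+\Delta)\mathbf 1[r<r^*(n)],\qquad E^\beta=(C+\Delta)\mathbf 1[r<\min\{r^*(n),S_n\}].$$
This pair is admissible because $r^*(n)\le n$, $r^*(n+1)\le r^*(n)+1$ and $S_n$ decreases. Apply Lemma A.6 and (1). ∎

**Remark A.8.** The proofs in [1] use additive embeddings and no causal mask. Every plain surface above is also realized under those conventions. Take $E^\beta=0$, delete block 2, and let block 1 output $G+\Lambda pu$, with $G_0(z(\sigma))=f(w)+D(\sigma)u$ and alarm $p$. The plain bounds need only the first head, (4), and claims 1 and 2 of Lemma A.7, so they are unchanged. Now prepend a block with $W_O=0$ whose FFN converts an injective additive embedding into $\mathrm{emb}$. As in [1], the result has two blocks and only the last one attends, so masking does not affect its output.

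*Proof of Theorem 3.4.* Conditions 1 and 2 are necessary by Section A.1. Condition 3 is necessary because the error of a cache for $a$ depends on $a$ only through $|a|$ and the map $b\mapsto f(ab)$.

For sufficiency, choose $u$ parallel to no nonzero difference of values of $f$. This is possible because $d_{\rm out}\ge2$. Choose $\gamma\in(0,1]$ such that all these differences are at distance at least $\gamma$ from $\mathbb Ru$. Set $D=0$ for sequences of length one, and
$$D(ax,g,h)=\begin{cases}0&\text{if }|a|-g\ge\kappa(a)\text{ and }|a|-h\ge\kappa^\beta(a),\\1&\text{otherwise.}\end{cases}$$
By conditions 1 and 2, Lemma A.6 gives error zero with $\kappa(a)$ plain slots and with $\kappa^\beta(a)$ biased slots.

Conversely, suppose a cache with $r\le n$ slots has error below $\gamma$ for a prefix $a$ of length $n$. It is quiet by (4), so Lemma A.7 applies. The choice of $\gamma$ forces $f(a'b)=f(ab)$ for all $b$, so $a'\sim_fa$. Since the error is below $1$, we also have $D(a'0,g,h)=0$. By condition 3, $n-g\ge\kappa(a)$ and $n-h\ge\kappa^\beta(a)$. Therefore $r\ge\min\{n-h,S_n\}\ge\kappa^\beta(a)$, and $r=n-g\ge\kappa(a)$ if the cache is plain. ∎

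### A.5 Polynomial-size implementations

*Proof of Theorem 3.3.* We change the encoding and the decoder.

Use $\nu(x,i)=(\mathbf 1[i=1],\,x\mathbf e_i,\,0)\in\mathbb Z^{N+2}$ and $\mathrm{emb}(x,i)=(i,x,\nu(x,i),\mathbf 0)$, with the head writing into the zero block. As before, $h$ occupies the last coordinate of $\zeta$. Take $B=mN$ and $\delta=1/(5N^3B)$. Then (2) still holds. In Step 1 of Lemma A.7, once $g=g'$ is known, the coordinate belonging to position $n+1$ gives (5) directly. Steps 2 and 3 are unchanged.

Each coordinate of each $z(\sigma)$ now lies in $Q=\{i/j:0\le i\le B,\ 1\le j\le N\}$. This set has polynomial size, and its gaps exceed $2\delta$. One FFN computes $p_0=\delta^{-1}\sum_i\mathrm{dist}(z_i,Q)$. For each coordinate and each element of $Q$, it also computes a piecewise linear function with values in $[0,1]$, equal to $1$ within $\delta$ of that element and to $0$ within $\delta$ of the others. When $p_0<1$, these outputs are bits that specify the nearest point with coordinates in $Q$.

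A Boolean circuit of size $\mathrm{poly}(s,m,N)$ tests whether this point is some $z(\sigma)$. If so, it outputs the digits of $f(w)$ and one-hot codes of $t$, $q$ and $(|w|,g,h)$. Here we use that the postorder labels of Lemma A.4 are computable in polynomial time. Simulate the circuit by blocks with $W_O=0$, using $1-x$ for NOT and $\mathrm{ReLU}(x+x'-1)$ for AND, and carry $p_0$ along. On all inputs, every wire stays in $[0,1]$.

Let $p=p_0+1-(\text{test bit})$. The inputs of the counting head are affine in the output wires. So is $\phi=f(w)+D(\sigma)u$, because the offset in Theorem 3.1 depends only on $(|w|,g,h)$. This decoder has $p\ge0$ and the two listed properties of Lemma A.5. Carry $\phi$ through the last block in place of $\iota$, and output $\phi+\Lambda\alpha u$.

On all inputs, $\phi\in[0,1]^{d_{\rm out}}+\mathbb R_{\ge0}u$. So (4) holds with $u=\mathbf e_1$ and $\Lambda=2+\max D$, and the proof of Theorem 3.1(2) applies. The caches of Lemma A.6, with zero slots in the added blocks, have the stated bit length. ∎

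### A.6 Modifying a given transformer

*Proof of Theorem 4.1.* Put $q_i=\min\{i,N+1-i\}$. Append the coordinates $(i,i^2,q_i,1,v_i,-v_{q_i})$ to the embedding at position $i$. The old heads neither read nor write them. Each old FFN copies them using $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$.

In the new block, position $i$ supplies standard slot $i$ and asks query $q_i$. The head output is added to the last coordinate, giving $\chi=o-v_{q_i}$. Let $x$ be the output of the old blocks, let $x_{\min}=\min_wM(w)_1$, and let $\Delta$ be the diameter of the range of $M$. The new FFN returns
$$x+\Big(\mathrm{ReLU}(x_{\min}-x_1)+(C+\Delta)\big(\mathrm{ReLU}(4\chi-1)+\mathrm{ReLU}(-4\chi-1)\big)\Big)\mathbf e_1.$$
The new parameters have the stated magnitude. Without compression the correction vanishes by Lemma A.3(1), so $M'=M$.

Under any cache, $|\chi|\ge1/2$ makes the first output coordinate at least $x_{\min}+C+\Delta$. The error at that position is then at least $C$. Each $q\in[K]$ is asked at position $N+1-q>n$, where the new head sees its $r$ cache slots and standard slots $n+1,\dots,N+1-q$. Apply Lemma A.3(2) with $\rho=n$ and $I=[K]$. At least $(K-r)/2$ of these positions have $|\chi|\ge1/2$.

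For optimality, use the original cache if $K=n$. Otherwise apply Lemma A.2 to the $N-n$ nonempty initial segments of $b$. ∎

## B Limitations

Our models are constructed by hand, and we do not show which surfaces training produces. As in [1], we assume exact arithmetic and omit normalization layers. The width-eight model has exponentially large FFNs and stores numbers of order $N\log m$ bits. Theorem 3.3 avoids both for functions with small circuits, at the price of polynomial width and depth. Finally, we prove sufficiency in Theorem 3.4 only for output dimension at least two. The other theorems include scalar outputs.
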